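# Maximum likelihood estimate for a signal with bounded derivative in white noise: short proofs of stability and of convergence of the iterations

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 62G05, 49M05, 49K15.

*Key words and phrases.* White noise model, maximum likelihood, optimal control, conditional gradient method.

**Abstract.** Milstein and Nussbaum construct the maximum likelihood estimate of a signal with a known bound on its derivative by smoothing the data and solving a control problem iteratively. We give a short proof that their iterations converge uniformly. The defect in Pontryagin's maximum condition tends to zero and bounds the distance to all later iterates, so the iterates form a Cauchy sequence. The proof needs no compactness, no existence theorem and no recurrence for the error. It applies to any continuous data starting at zero, so the smoothing may be omitted. We also prove their sensitivity theorems, with better bounds, and their formula for the estimate in a first-order Sobolev class when the data have no square integrable second derivative.

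## 1. Introduction

A signal $x(t)$ is to be recovered from the observation

$$a(t)=\int_0^t x(s)\,ds+\varepsilon w(t),\qquad 0\le t\le 1, \tag{1.1}$$

where $w$ is a standard Wiener process and $\varepsilon>0$. Our arguments are pathwise, and by *data* we mean any continuous function $a$ with $a(0)=0$. Integrals without limits are over $[0,1]$. The norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are those of $\mathbf L_2[0,1]$ and $\mathbf L_\infty[0,1]$.

In a class $\mathbf K$ of absolutely continuous signals, the maximum likelihood estimate solves the problem

$$I(x)=\frac12\|x\|^2+\int ax'\,dt-a(1)x(1)\longrightarrow\min_{x\in\mathbf K}. \tag{1.2}$$

The general theory of this estimate is due to Tsirelson [12]. Milstein and Nussbaum [8] study its construction, chiefly in the classes

$$\mathbf K_r=\{x:\ x^{(r-1)}\text{ is absolutely continuous},\ |x^{(r)}|\le M\text{ a.e.}\},\qquad M>0.$$

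They first show that the estimate is stable under changes of the data. This allows them to pass to data of the form $a(t)=\int_0^t b\,ds$, for which

$$I(x)=\frac12\|x-b\|^2-\frac12\|b\|^2. \tag{1.3}$$

In $\mathbf K_1$ this is Boltyanskii's road profile problem [1], and they solve it by the iterative method of [14]. The construction culminates in their Theorem 4.1, which we take as the main theorem: *from any admissible initial control, the iterates converge uniformly to the optimal trajectory.* Its proof in [8] extracts weakly convergent subsequences, identifies the limits of consecutive iterates, distinguishes cases according to the step length, and recovers the maximum principle in the limit.

The method is an instance of the conditional gradient method [2], [3], [6]. The shortest earlier route known to us is through the general theory of that method; see [4], [9, Theorem 4.4] and, in infinite dimensions, [13, Theorems 3.2 and 3.7]. It starts from two one-step inequalities and then takes four steps:

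1. A minimizer is obtained by compactness.
2. A recurrence is derived for $I(x_n)-\min I$.
3. The recurrence is solved by induction or by a lemma on numerical sequences.
4. Strong convexity at the minimizer turns convergence of the values into convergence in $\mathbf L_2$.

Uniform convergence has to be deduced afterwards.

We keep the two one-step inequalities, which here come from one integration by parts, and avoid these four steps. Instead of comparing $x_n$ with a minimizer, we compare it with a later iterate. If $g_n$ is the defect in the maximum condition at $x_n$, this gives at once

$$\|x_m-x_n\|_\infty^3\le 12Mg_n,\qquad m\ge n.$$

The defect tends to zero because the values $I(x_n)$ converge. Existence and uniqueness of the optimum then come out as conclusions.

The ingredients are classical, and the simplification lies in how they are combined. The quantity $g_n$ is the Frank–Wolfe gap, and its control by the decrease of the functional is well known; see [5] and [13, (4.9)]. Identity (3.4) below is essentially formula (3.10) of [8], where it is used only at an extremal. Obtaining a minimizer from a Cauchy sequence is familiar from the projection theorem in Hilbert space. The cubic inequality in (2.2) is an elementary one of Sz.-Nagy's type [11].

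**The whole proof of the main theorem consists of Lemma 2.1, Lemma 3.1 and the argument following Theorem 4.1.** No result of the cited papers is assumed.

We also prove the other four theorems of [8]. Section 2 treats sensitivity by the standard device of adding two optimality inequalities, as in [7]. Section 3 contains the maximum principle. Section 5 treats the Sobolev class by a multiplier argument familiar from spline smoothing [10].

## 2. Sensitivity of the estimate for signals with bounded derivative

For a constant $c$ we have

$$I(x+c)=I(x)+c\Big(\int x\,dt-a(1)\Big)+\frac{c^2}{2}. \tag{2.1}$$

Hence the unique best vertical shift of a function is the one with mean $a(1)$. In particular, every solution of (1.2) in $\mathbf K_1$ lies in the set

$$\mathbf S=\Big\{x\in\mathbf K_1:\ \int x\,dt=a(1)\Big\}.$$

This set is convex and closed under uniform convergence.

**Lemma 2.1.** *If $x,y\in\mathbf S$, then*

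$$\|y-x\|_\infty\le 2M,\qquad \|y-x\|_\infty^3\le 6M\|y-x\|^2. \tag{2.2}$$

**Proof.** The function $z=y-x$ has mean zero, so it vanishes at some point $\tau$. Use $|z'|\le2M$ in the formulas $z(t)=\int_\tau^t z'\,ds$ and $z^3(t)=3\int_\tau^t z^2z'\,ds$. ∎

Let $\bar I$ be the functional (1.2) for other data $\bar a$.

**Theorem 2.1.** *Suppose that $\bar a(1)=a(1)$ and $\int|\bar a-a|\,dt\le\delta$. Let $x_0$ and $\bar x_0$ minimize $I$ and $\bar I$ in $\mathbf K_1$, and put $z=\bar x_0-x_0$. Then*

$$0\le I(\bar x_0)-I(x_0)\le2M\delta,\qquad \|z\|^2\le2M\delta, \tag{2.3}$$

$$\|z\|_\infty^3\le12M^2\delta. \tag{2.4}$$

**Proof.** Since $I$ is quadratic and the class is convex, for $0<s\le1$ we have

$$0\le\frac{I(x_0+sz)-I(x_0)}{s}=I(\bar x_0)-I(x_0)-\frac{1-s}{2}\|z\|^2.$$

Let $s\to0$, and argue in the same way for $\bar I$. It follows that each bracket in

$$[I(\bar x_0)-I(x_0)]+[\bar I(x_0)-\bar I(\bar x_0)]=\int(a-\bar a)z'\,dt\le2M\delta \tag{2.5}$$

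is at least $\frac12\|z\|^2$. This gives (2.3), and (2.2) gives (2.4). ∎

**Remark 2.1.** In [8, Theorem 2.1] the bounds for $\|z\|^2$ and $\|z\|_\infty^3$ are twice as large, and the second requires $\delta\le M/3$.

The class $\mathbf K_2$ is handled in the same way. Write $A(t)=\int_0^t a\,ds$ and $\bar A(t)=\int_0^t\bar a\,ds$.

**Theorem 2.2.** *Suppose that $\bar a(1)=a(1)$, $\bar A(1)=A(1)$ and $\int|\bar A-A|\,dt\le\delta$. Let $x_0$ and $\bar x_0$ minimize $I$ and $\bar I$ in $\mathbf K_2$, and put $z=\bar x_0-x_0$, $d=\delta/(2M)$. Then (2.3) holds, and*

$$|x_0|,\ |\bar x_0|,\ |x_0'|,\ |\bar x_0'|\ \le\ M+6|a(1)|+12|A(1)|, \tag{2.6}$$

$$\|z\|_\infty\le6Md^{2/5},\qquad \|z'\|^2\le100M^2d^{1/2},\qquad \|z'\|_\infty\le8Md^{1/5}. \tag{2.7}$$

**Proof.** The integral in (2.5) equals $-\int(A-\bar A)z''\,dt\le2M\delta$, so (2.3) follows as before.

Adding an affine function does not take us out of $\mathbf K_2$. Varying $x_0$ in the directions $1$ and $t$ therefore gives

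$$\int x_0\,dt=a(1),\qquad \int tx_0\,dt=a(1)-A(1).$$

The same two moments are shared by $\bar x_0$ and by

$$\ell(t)=a(1)+\big(6a(1)-12A(1)\big)\big(t-\tfrac12\big).$$

Thus $x_0-\ell$, $\bar x_0-\ell$ and $z$ are orthogonal to all affine functions. A continuous function $f$ with this property has at least two zeros, since otherwise some affine function would have the sign of $f$ almost everywhere. By Rolle's theorem, the derivative of each of our three functions also has a zero. Hence each of them satisfies

$$\|f\|_\infty\le\|f'\|_\infty\le\|f''\|_\infty .$$

Applied to the first two, this proves (2.6).

Now take $f=z/(2M)$. Then $|f''|\le1$, $\|f\|^2\le d$ and $m:=\|f'\|_\infty\le1$. Next to a point where $|f'|=m$ there is an interval $J\subset[0,1]$ of length $m/2$ on which $|f'|\ge m/2$. If $\tau$ minimizes $|f|$ on $J$, then $|f(t)|\ge\frac m2|t-\tau|$ on $J$. Therefore

$$d\ge\frac{m^2}{4}\cdot\frac{|J|^3}{12}=\frac{m^5}{384},$$

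and $m\le4d^{1/5}$. As in Lemma 2.1, $\|f\|_\infty^3\le3md$, so $\|f\|_\infty\le3d^{2/5}$. Finally, for $d\le1$,

$$\|f'\|^2=ff'\Big|_0^1-\int ff''\,dt\le24d^{3/5}+d^{1/2}\le25d^{1/2}.$$

For $d>1$ the resulting bound follows from $m\le1$. Returning to $z=2Mf$ gives (2.7). ∎

**Remark 2.2.** For $\delta\le2M$ the bounds (2.7) imply those of [8, Theorem 2.2], which have the orders $\delta^{1/3}$, $\delta^{1/2}$ and $\delta^{1/6}$.

## 3. The road profile problem and the maximum condition

We return to $\mathbf K_1$. An *admissible control* is a measurable function $u$ with $|u|\le M$. Each admissible control is the derivative of exactly one element of $\mathbf S$. For $x\in\mathbf S$ put

$$p(t)=\int_0^t x\,ds-a(t),\qquad g(x)=\int\big(M|p|-px'\big)\,dt\ge0. \tag{3.1}$$

In the road profile problem (1.3) we have $p'=x-b$ and $p(0)=p(1)=0$. So $p$ is the adjoint variable, and $g(x)$ is the defect in the maximum condition $px'=M|p|$. Definition (3.1) itself does not require $a$ to be differentiable.

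**Lemma 3.1.** *Let $x\in\mathbf S$, and let $\eta\in\mathbf S$ satisfy $p\eta'=M|p|$ a.e. Then*

$$I(y)\ge I(x)-g(x)+\tfrac12\|y-x\|^2,\qquad y\in\mathbf K_1, \tag{3.2}$$

$$I\big(x+s(\eta-x)\big)\le I(x)-s\,g(x)+2M^2s^2,\qquad 0\le s\le1. \tag{3.3}$$

Such an $\eta$ always exists: take $\eta'=M\operatorname{sign}p$.

**Proof.** The primitive $p+a$ of $x$ equals $0$ at $t=0$ and $a(1)$ at $t=1$. So for absolutely continuous $h$ we have $\int xh\,dt=a(1)h(1)-\int(p+a)h'\,dt$. Expanding (1.2), we obtain

$$I(x+h)=I(x)-\int ph'\,dt+\tfrac12\|h\|^2. \tag{3.4}$$

For $h=y-x$ the integral is at most $g(x)$, which gives (3.2). For $h=s(\eta-x)$ it equals $s\,g(x)$, while $\|h\|\le2Ms$ by (2.2). This gives (3.3). ∎

The next statement contains [8, Theorem 3.1]. It is not needed in Section 4.

**Theorem 3.1.** *A function $x$ minimizes $I$ in $\mathbf K_1$ if and only if $x\in\mathbf S$ and $px'=M|p|$ a.e. There is at most one such function.*

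**Proof.** Minimizers lie in $\mathbf S$, and there the condition means $g(x)=0$. If $g(x)=0$, then $x$ is the only minimizer by (3.2). If $g(x)>0$, then (3.3) with small $s$ shows that $x$ is not a minimizer. ∎

## 4. Convergence of the iterative approximations

The procedure of [8] starts from any admissible control $u_1$. Given $u_n$, let $x_n\in\mathbf S$ have derivative $u_n$, and let $p_n$ be its function (3.1). Choose any admissible control $v_n$ with $p_nv_n=M|p_n|$ a.e. Then minimize $I$ over the trajectories

$$c+\int_0^t\big((1-s)u_n+sv_n\big)\,d\tau,\qquad c\in\mathbb R,\quad 0\le s\le1.$$

The minimizing trajectory is $x_{n+1}$, and its derivative is $u_{n+1}$.

By (2.1), minimization over $c$ selects the trajectory that lies in $\mathbf S$. So if $\eta_n\in\mathbf S$ has derivative $v_n$, the rule reads

$$x_{n+1}\ \text{ minimizes } I \text{ on the segment }\ \{x_n+s(\eta_n-x_n):\ 0\le s\le1\}. \tag{4.1}$$

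Write $I_n=I(x_n)$ and $g_n=g(x_n)$.

**Theorem 4.1.** *Let $a$ be continuous with $a(0)=0$. Then $I$ has a unique minimizer $\hat x$ in $\mathbf K_1$. For every choice of $u_1$ and of the $v_n$, the trajectories $x_n$ converge to $\hat x$ uniformly on $[0,1]$, and*

$$\|x_n-\hat x\|_\infty^3\le12Mg_n\longrightarrow0. \tag{4.2}$$

*The controls $u_n$ converge to $\hat x'$ weakly in $\mathbf L_2[0,1]$.*

**Proof.** The sequence $I_n$ is nonincreasing by (4.1), and it is bounded below by (3.2) with $x=x_1$. Hence $I_n-I_{n+1}\to0$. By (4.1) and (3.3),

$$g_n\le\frac{I_n-I_{n+1}}{s}+2M^2s,\qquad 0<s\le1.$$

Letting $n\to\infty$ and then $s\to0$, we get $g_n\to0$.

For $m\ge n$ put $x=x_n$ and $y=x_m$ in (3.2). Since $I_m\le I_n$, this and (2.2) give

$$\|x_m-x_n\|_\infty^3\le6M\|x_m-x_n\|^2\le12Mg_n.$$

So $x_n$ converges uniformly to some $\hat x\in\mathbf S$, and (4.2) holds.

It follows that $\int fu_n\,dt\to\int f\hat x'\,dt$ for step functions $f$. Since $|u_n|\le M$, the same holds for all $f\in\mathbf L_2$. Taking $f=a$ gives $I_n\to I(\hat x)$. Now put $x=x_n$ in (3.2) and pass to the limit:

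$$I(y)\ge I(\hat x)+\tfrac12\|y-\hat x\|^2,\qquad y\in\mathbf K_1.$$

Thus $\hat x$ is the unique minimizer. ∎

**Remark 4.1.** Theorem 4.1 of [8] is the case $a(t)=\int_0^t b\,ds$. There $I_n\to I(\hat x)$ is immediate from (1.3), so the step functions are not needed. The general case shows that the procedure can be run on the observed path (1.1) itself. The bound (4.2) is computed from the current iterate and provides a stopping rule.

## 5. The estimate for signals of Sobolev type

Let $H^r$ denote the Sobolev space of functions on $[0,1]$ with $r$ square integrable derivatives. For $\alpha\ge0$ and $M>0$ put

$$L(x)=\frac12\int(\alpha x^2+x'^2)\,dt,\qquad \mathbf K=\{x\in H^1:\ L(x)\le M\}.$$

For $\lambda>0$ let $\beta=(\alpha+1/\lambda)^{1/2}$, and define

$$q(t)=\frac{\sinh\beta t}{\sinh\beta}\Big(a(1)+\beta\int_0^1a(s)\sinh\beta(1-s)\,ds\Big)-\beta\int_0^ta(s)\sinh\beta(t-s)\,ds,$$

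$$x_\lambda=\frac{q'}{1+\alpha\lambda}.$$

The following is [8, Theorem 7.1].

**Theorem 5.1.** *Suppose that the data $a$ do not belong to $H^2$, as is almost surely the case in (1.1). Then the equation $L(x_\lambda)=M$ has exactly one root $\lambda>0$. For this root, $x_\lambda$ is the unique minimizer of $I$ in $\mathbf K$.*

**Proof.** We have $q''=\beta^2(q-a)$, $q(0)=0$ and $q(1)=a(1)$. Hence $\lambda x_\lambda'=q-a$, and for $h\in H^1$

$$(1+\alpha\lambda)\int x_\lambda h\,dt+\lambda\int x_\lambda'h'\,dt=a(1)h(1)-\int ah'\,dt. \tag{5.1}$$

This says that the linear term in the expansion of $I+\lambda L$ at $x_\lambda$ vanishes. Therefore

$$I(y)-I(x_\lambda)\ge\tfrac12\|y-x_\lambda\|^2+\lambda\big(L(x_\lambda)-L(y)\big),\qquad y\in H^1.$$

If $L(x_\lambda)=M$ and $y\in\mathbf K$, the last term is nonnegative, so $x_\lambda$ is the unique minimizer.

To find the root, take for $h$ in (5.1) the functions $\varphi_0=1$ and $\varphi_k=\sqrt2\cos\pi kt$, $k\ge1$. Call the right-hand sides $c_k$, and put $\omega_k=\alpha+\pi^2k^2$. We get $\int x_\lambda\varphi_k\,dt=c_k/(1+\lambda\omega_k)$. Parseval's identity, in cosines for $x_\lambda$ and in sines for $x_\lambda'$, gives

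$$2L(x_\lambda)=\sum_{k\ge0}\frac{\omega_kc_k^2}{(1+\lambda\omega_k)^2}<\infty. \tag{5.2}$$

Moreover, $\sum\omega_kc_k^2=\infty$. Otherwise $b=\sum c_k\varphi_k$ would belong to $H^1$. The functions $a$ and $\int_0^t b\,ds$ would have the same numbers $c_k$, hence the same value at $1$ and the same sine coefficients. They would coincide, contrary to $a\notin H^2$.

By dominated and monotone convergence, (5.2) is therefore continuous in $\lambda$ and decreases strictly from $\infty$ to $0$ on $(0,\infty)$. It takes the value $2M$ exactly once. ∎
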